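# Sharp Thresholds for Graph Matching with Correlated Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the matching of two correlated random graphs when every vertex of the unlabeled graph comes with a shortlist, or *ambiguity set*, containing its label. The necessary and the sufficient conditions of Shariatnasab, Shirani, Garg and Erkip for this problem can differ by an unbounded factor. Under a tail condition on the information density, the gap is closed here for each of their four models and for lists growing at any rate. The lists may also be correlated with the edges. For pairwise correlated lists of mean size $d$ on $n$ vertices, an all-or-nothing transition is shown to occur at $nT/2\approx\log d$. Here $T$ is the total correlation of the two edges and two list entries attached to a pair of vertices. Under a stronger condition, the transition is located at $\log d-1+o(1)$. Two of the four earlier necessary conditions are shown to be false.

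## I. Introduction

Two networks often describe the same entities under different names. Graph matching is the task of recovering the correspondence from the links. It is a basic step in de-anonymization and in merging relational data.

The limits of matching correlated Erdős–Rényi graphs without side-information have been studied extensively [2]–[7]. For Gaussian and dense binary graphs, Wu, Xu and Yu [4] proved an all-or-nothing transition at $nI(X;Y)=(2+o(1))\log n$, where $(X,Y)$ is a pair of corresponding edges. Partial recovery of sparse graphs is treated in [5], [6]. Side-information has been considered in the form of seeds and attributes [8], [9], and Gaussian features [10], [11]. Wang and Hu [12] showed that divergences from products of marginals govern the matching of several feature databases.

The closest work is [1], which introduced ambiguity sets and proposed four models for them. Its sufficient conditions [1, Theorems 2–5] do not meet its necessary conditions [1, Theorem 6]. Lists that depend on the edges are left open [1, Remark 1]. The contributions of this paper are as follows:

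- We allow an arbitrary joint law for the edges and list entries attached to a vertex pair, and give a sufficient condition valid for every such law.
- Under a tail condition, we prove a matching converse: below the threshold, no positive fraction of the unknown labels can be found. Under a stronger condition, the two bounds agree to $o(1)$ nats per vertex.
- We show that reciprocity between lists is a source of information, which can suffice even when the graphs are independent.
- We find the threshold for lists with random label popularities, and disprove two of the necessary conditions in [1].

The usual analysis factors an expectation over the edge orbits of a permutation [2], [4]. This fails for edge-dependent lists, whose dependencies form two-dimensional grids. We use a polymer expansion instead, a standard tool [17] that was applied to planted matchings in [18]. Our strategy is a threshold decoder in the style of Feinstein [14]. Grouping labelings by their error sets follows [4], and weighing information against label cost on vertex subsets follows [5], [6]. The converse compares posterior mass with its normalizer, as in [10], [15], using a change of measure of Verdú–Han type [16]. The proofs are self-contained.

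*Notation:* Logarithms are natural, $\log^+=\max\{\log,0\}$, and $[n]=\{1,\dots,n\}$. Parameters may depend on $n$, which is always taken large. The margin $\epsilon>0$ is fixed. "W.h.p." means with probability tending to one.

## II. Problem Formulation

Let $\mathbf X=[X_{ij}]$ be the symmetric adjacency matrix of the labeled graph, indexed by labels. Let $\mathbf Y=[Y_{st}]$ be that of the unlabeled graph, indexed by vertices. The edge alphabets are finite and of any size. Vertex $s$ has ambiguity set $\mathcal L_s$, and $B_{s,i}=\mathbb 1(i\in\mathcal L_s)$.

A labeling is a bijection $\pi$ from vertices to labels. It is *consistent* if $B_{s,\pi(s)}=1$ for all $s$. It assigns to each pair $s\ne t$ the *block*
$$W^\pi_{st}=\big(X_{\pi(s)\pi(t)},\,Y_{st},\,B_{s,\pi(t)},\,B_{t,\pi(s)}\big).$$

**Definition 1 (Jointly Generated Graphs and Lists).** Let $W=(X,Y,U,V)$ have law $P$, where $U,V$ are binary and $W^*=(X,Y,V,U)$ also has law $P$. The true labeling $\sigma$ is uniform. Given $\sigma$, we set $B_{s,\sigma(s)}=1$, and the blocks $W^\sigma_{st}$, $s<t$, are independent with law $P$. The labels of $\gamma n$ fixed seed vertices are disclosed. The other vertices form a set $N$ of size $m=(1-\gamma)n$.

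Put $p=P(U=1)$ and $d=np$. We assume throughout that $d\to\infty$ and $\limsup\gamma<1$.

**Remark 1.** If $(U,V)$ is independent of $(X,Y)$ and $\gamma=0$, this is the symmetrically correlated model of [1]. If $U,V$ are also independent, it is the equiprobable model. Seeded matching is the case $p=1$. The fourth model appears in Section IV-E.

**Definition 2 (Matching Strategy).** A strategy maps $(\mathbf X,\mathbf Y,\mathbf B)$ and the seeds to a labeling, possibly at random. It *succeeds* if the expected fraction of $N$ that it labels correctly tends to $1$. It *fails totally* if this fraction tends to $0$.

**Definition 3 (Truncated Information).** Let
$$Q_1=P_{XU}P_{YV},\qquad Q_2=P_XP_YP_UP_V,\qquad L_j=P/Q_j,\qquad \imath_j=\log L_j,$$
with $0/0=0$. Choose any $\kappa\to\infty$ with $\kappa=o(\log d)$, and put $K=e^\kappa=d^{o(1)}$. Define
$$J_\kappa=\mathbb E\min\{\imath_1(W),\kappa\},\qquad T_\kappa=\mathbb E\min\{\imath_2(W),\kappa\},$$
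$$C_\kappa=n\Big(\gamma J_\kappa+\frac{1-\gamma}{2}T_\kappa\Big),\qquad \Theta=C_\kappa-\log\big((1-\gamma)d\big)+1 .$$

Without truncation, $J_\infty=I(X,U;Y,V)$, and $T_\infty$ is the total correlation [13] of $W$.

**Definition 4 (Regularity).** A block $W$ is *heavy* if $\max\{\imath_1(W),\imath_1(W^*),\imath_2(W)\}>\kappa$. Let $\lambda=nP(W\text{ is heavy})$. The model is *regular* if $\lambda\to0$. It is *strongly regular* if
$$\lambda\log d\to0,\qquad \kappa=o(\log d/\log\log d),\qquad J_\kappa\ge cT_\kappa\ \text{ for a constant } c>1/2.$$

**Remark 2.** If $L_1,L_2\le d^{o(1)}$, then for a suitable $\kappa$ the model is regular and truncation has no effect. If the lists are independent of the edges, then $Q_1=Q_2$ and $J_\kappa=T_\kappa$. In that case bounded likelihood ratios give strong regularity.

## III. Permutations of Blocks

The score of a labeling $\pi$ on a vertex set $S$ is
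$$\Lambda_S(\pi)=\sum_{\{s,t\}\subseteq S}\min\{\imath_2(W^\pi_{st}),\kappa\}+\sum_{s\notin S,\ t\in S}\min\{\imath_1(W^\pi_{st}),\kappa\}.$$
Two densities are needed because mislabeling one endpoint splits a block into two parts, while mislabeling both generally splits it into four. Define
$$M_k=\tbinom k2T_\kappa+k(n-k)J_\kappa,\qquad G_k=\log\Big(\tbinom mk\,k!\,p^k\Big),$$
$$\Delta_k=\tbinom k2P(\imath_2>\kappa)+k(n-k)P(\imath_1>\kappa).$$
Thus $\mathbb E\Lambda_S(\sigma)=M_{|S|}$. Let $h_j=\|\sqrt P-\sqrt{Q_j}\|_2$ be the Hellinger distances, and let $h=\max\{h_1,h_2\}$.

The *error set* of $\pi$ is $S(\pi)=\{s:\pi(s)\neq\sigma(s)\}$. Let $Z_k$ be the sum of $e^{\Lambda_{S(\pi)}(\pi)}$ over the consistent $\pi$ with $S(\pi)\subseteq N$ and $|S(\pi)|=k$.

**Theorem 1 (Scores of Incorrect Labelings).** Suppose $nh^2=O(\log d)$, and condition on $\sigma$. If $|S(\pi)|=k$ and $\sigma^{-1}\pi$ has $\ell$ cycles of length two, then, uniformly in $\pi$,
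$$\mathbb E\big[\mathbb 1(\pi\text{ is consistent})\,e^{\Lambda_{S(\pi)}(\pi)}\big]\le p^k(K/p)^\ell e^{3\Delta_k+o(n)}. \tag{1}$$
Consequently, uniformly in $k$,
$$\mathbb EZ_k\le e^{G_k+3\Delta_k+o(n)}. \tag{2}$$

*Proof.* See Appendix A.

## IV. Sufficient Conditions for Successful Matching

### A. Subset Threshold Strategy

Fix a small $\xi>0$. A consistent labeling $\pi$ that agrees with the seeds is *accepted* if
$$\Lambda_S(\pi)\ge G_{|S|}+3\Delta_{|S|}+\xi^2n\quad\text{for all }S\subseteq N\text{ with }|S|\ge\xi n. \tag{3}$$
The strategy outputs an accepted labeling if there is one, and an arbitrary labeling otherwise. Very informative observations are first degraded at random, so that Theorem 1 applies.

**Theorem 2.** A successful strategy exists in each of the following cases:

(a) $P$ is arbitrary and $\min\{nJ_\kappa,C_\kappa\}\ge(1+\epsilon)\log d$.

(b) The model is regular and $\Theta\ge\epsilon\log d$.

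(c) The model is strongly regular and $\Theta\ge\epsilon$.

*Proof.* See Appendix C.

Theorem 4 shows that (b) and (c) are sharp. The thresholds below combine the two theorems.

### B. Seeded Matching and Equiprobable Ambiguity Sets

Here $J_\kappa$ and $T_\kappa$ both equal $I_\kappa=\mathbb E\min\{\log\frac{P_{XY}}{P_XP_Y},\kappa\}$. The threshold is
$$\frac{1+\gamma}{2}\,nI_\kappa=\log\big((1-\gamma)np\big)-1 .$$
It is accurate to $o(\log d)$ under regularity and to $o(1)$ under strong regularity. The dense binary threshold of [4] is the first-order statement for $p=1$, $\gamma=0$.

**Remark 3.** For these two models, Theorem 2(a) improves on [1] for every edge law. Write $D_a=D(P_{XY}\|aP_{XY}+(1-a)P_XP_Y)$. Taking $\underline t'_X=P_X$ in [1, Theorem 1] bounds the exponent $E_a$ there by $D_a/2$. Hence [1, Theorems 2 and 3] require
$$nD_{\alpha^2}\ge4(1-\alpha)\log d\qquad\text{for }\gamma\le\alpha\le\alpha_n,\text{ where }\alpha_n\to1.$$
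Convexity gives $D_a\le\frac{1-a}{1-1/K}D_{1/K}$ for $a\geq 1/K$. Also $D_{1/K}\le(1+o(1))I_\kappa$, as noted after Lemma 1. The choice $\alpha=\max\{\gamma,K^{-1/2}\}$ therefore forces $C_\kappa\ge(2-o(1))\log d$, twice our requirement.

If the likelihood ratio lies between two positive constants, then $D_a=O((1-a)^2I(X;Y))$. The choice $\alpha=\alpha_n$ then forces $nI(X;Y)/\log d\to\infty$.

### C. Symmetrically Correlated Ambiguity Sets

**Corollary 1.** Let $(U,V)$ be independent of $(X,Y)$, with $\gamma=0$, $p\le1/2$ and $P_{XY}\le d^{o(1)}P_XP_Y$. Put $\theta=P_{UV}(1,1)$.

(a) If $\theta\le p^2d^{o(1)}$, the transition from total failure to success occurs at
$$\frac n2\big(I(X;Y)+I(U;V)\big)=(1+o(1))\log d.$$

(b) Suppose instead that $\theta\ge p^2d^{\eta}$ for a constant $\eta>0$. If $n\theta\to\infty$, success is possible for every edge law. If $n\theta\to0$, the transition occurs at $\frac n2I(X;Y)=(1+o(1))\log d$. If the graphs are independent, success is possible if and only if $n\theta\to\infty$.

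*Proof.* See Appendix F.

### D. Edge-Dependent Ambiguity Sets

Let $\gamma=0$, and let $X,Y$ be independent fair bits. Given them, let $U,V$ be independent with mean $p(1+\rho(-1)^{X+Y})$, where $p,\rho\to0$. Then $Q_1=Q_2$, the likelihood ratio is bounded, and
$$T_\infty=2I(U;X,Y)=(1+o(1))p\rho^2.$$
The threshold is thus $d\rho^2=(2+o(1))\log d$, although the two graphs are independent.

### E. Randomly Generated Ambiguity Set Distribution

In this model there are no seeds, and the labels have i.i.d. popularities $p_1,\dots,p_n$. Given these, each incorrect label $i$ enters each list independently with probability $p_i$, independently of the edges.

Here $d\to\infty$ denotes a number with $np_i\le d\le n$ for which $\log^+(np_i)/\log d$ converges in distribution. Let $q:(0,1)\to[0,1]$ be the nonincreasing quantile function of the limit, and set
$$F(x)=\int_0^xq(y)\,dy,\qquad \beta^*=\sup_{0<x\le1}\frac{F(x)}{x-x^2/2}.$$
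The quantities $I_\kappa$, $\lambda$, $\Lambda_S$ and $M_k$ are computed from $P_{XY}$ alone.

**Theorem 3.** If $nI_\kappa/\log d\to\beta\in(\beta^*,\infty)$, a successful strategy exists.

*Proof.* See Appendix D.

## V. Necessary Conditions for Successful Matching

**Theorem 4.** (a) Every strategy fails totally if the model is regular and $\Theta\le-\epsilon\log d$, or if it is strongly regular and $\Theta\le-\epsilon$.

Moreover, no strategy succeeds in any of the following cases:

(b) $P$ is arbitrary and $C_\infty\le(1-\epsilon)\log d$.

(c) $\lambda=O(1)$, $nT_\kappa=O(\log d)$ and $nJ_\kappa\le(1-\epsilon)\log d$.

(d) In the model of Section IV-E, $\lambda\to0$ and $nI_\kappa/\log d\to\beta<\beta^*$.

*Proof Outline:* Disclose the endpoints of the heavy blocks. Up to lower-order terms, the posterior probability of $\sigma$ is then at most $e^{m\Theta}$. By Theorem 1, the labelings with $k$ errors together have at most $e^{-k\Theta}$ times this probability. When $\Theta<0$, the posterior therefore concentrates on $k\approx m$. Parts (b)–(d) use Fano's inequality. The full proof is in Appendix E.

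**Remark 4.** The third and fourth conditions of [1, Theorem 6] are not necessary. In both examples below, take binary edges with uniform marginals.

- Let $p_i=n^{-Z_i}$ with $Z_i$ uniform on $[0,1]$. Since $\mathbb Ep_i\sim1/\log n$, the third condition demands $nI(X;Y)\ge(2-o(1))\log n$. With $d=n$, however, $q(x)=1-x$ and $\beta^*=1$. So $nI(X;Y)=(1+\epsilon)\log n$ suffices.
- Let $U=V$ and $p=n^{-1/2}$. The fourth condition demands $nI(X;Y)\ge(\frac32-o(1))\log n$, whereas Corollary 1 gives success with $I(X;Y)=0$. Section V of [1] can also be read as redrawing $\sigma$ uniformly among the consistent labelings. Under that reading, $nI(X;Y)=(1+\epsilon)\log n$ still suffices, by the last paragraph of Appendix D.

The argument in [1] bounds the expected logarithm of the number of consistent labelings from above, where a lower bound is needed.

## VI. Conclusion

Sharp thresholds were obtained for the four models of [1] and for lists that depend on the edges. Sharpness was proved under the tail condition $\lambda\to0$. When a typical vertex meets a constant number of heavy blocks, the conditions given here need not coincide. Lists of bounded size and efficient algorithms were not treated.

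## Appendix A: Proof of Theorem 1

**Step 1: A bounded substitute for the likelihood ratio.** Fix $j$ and drop it from the notation. The law $Q$ is a product of $r\in\{2,4\}$ marginals of $P$. Call their arguments *cells*. Put $\bar L=\min\{L,K\}$ and
$$\delta=1-\mathbb E_Q\bar L\le P(L>K),\qquad f_a=1-\mathbb E_Q[\bar L\mid\text{cell }a],\qquad g=\frac{\bar L+\sum_{a=1}^rf_a}{1+(r-1)\delta}.$$
Since $\mathbb E_Q[L\mid\text{cell }a]=1$, we have $0\le f_a\le1$. Also $\mathbb E_Qf_a=\delta$. Hence
$$\mathbb E_Q[g\mid\text{cell }a]=1,\quad \bar L\le e^{3\delta}g,\quad |g-1|\le2K,\quad \|g-1\|_{L^2(Q)}\le16\sqrt K\,h. \tag{4}$$
For the last bound, note that $|\bar L-1|\le2\sqrt K|\sqrt L-1|$. By Jensen's inequality, $\bar L-1$, $f_a$ and $\delta$ each have norm at most $2\sqrt Kh$.

**Step 2: Conditioning on consistency.** Rename the labels so that $\sigma$ is the identity, and write $S=S(\pi)$. For pairs meeting $S$, call $W^\sigma_{st}$ a *true block* and $W^\pi_{st}$ a *false block*.

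Consistency requires $B_{s,\pi(s)}=1$ for $s\in S$. Two of these entries share a true block only when they come from a 2-cycle. So consistency has probability $p^{k-2\ell}P_{UV}(1,1)^\ell\le p^{k-\ell}$. We may assume this is positive and condition on consistency. The true blocks remain independent.

For a 2-cycle $\{s,t\}$, bound its factor in $e^{\Lambda_S(\pi)}$ by $K$ and delete its true and false blocks. Their random entries $X_{st},Y_{st}$ occur in no other block.

Call the entries $B_{s,s}$ and $B_{s,\pi(s)}$ *frozen*; they equal $1$. Each remaining block contains at most one frozen entry, and is called *special* if it contains one. There are at most $2n$ special blocks.

For pairs inside $S$, the cells are the individual unfrozen entries. For $s\notin S$ and $t\in S$, the cells are $(X_{st},B_{s,t})$ and $(Y_{st},B_{t,s})$. Every cell lies in one true block and one false block.

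Let $\mathbb Q$ make the cells independent with their marginals under $P$. The conditional law of the cells has density $\prod_bL_b$ with respect to $\mathbb Q$, where $L_b$ is the appropriate $L_j$ evaluated on the true block $b$. This includes special blocks, because
$$\frac{P(x,y,v\mid U=1)}{P_X(x)P_Y(y)P_V(v)}=L_2(x,y,1,v).$$
Moreover, $\|\sqrt{L_b}-1\|_{L^2(\mathbb Q)}$ is at most $h/\sqrt p$ for special $b$, and at most $h$ otherwise.

Define $g_c$ in the same way for each false block $c$. By (4), inequality (1) follows from
$$\Xi:=\mathbb E_{\mathbb Q}\prod_bL_b\prod_cg_c\le e^{o(n)}. \tag{5}$$

**Step 3: The dependency graph.** Join two blocks when they share a cell. The resulting graph is bipartite, with degrees at most four.

Two blocks share at most one cell. Indeed, for $s,t\in S$, the cells of $W^\pi_{st}$ come from the true blocks
$$\{\pi(s),\pi(t)\},\quad\{s,t\},\quad\{s,\pi(t)\},\quad\{t,\pi(s)\}.$$
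These are distinct, since $\pi$ has no fixed point in $S$ and $\{s,t\}$ is not a 2-cycle. For $s\notin S$, the two cells come from $\{s,\pi(t)\}\ne\{s,t\}$.

**Step 4: Expansion.** For a set $\mathcal F$ of blocks, let
$$z(\mathcal F)=\mathbb E_{\mathbb Q}\prod_{b\in\mathcal F}(L_b-1)\prod_{c\in\mathcal F}(g_c-1).$$
Then $\Xi=\sum_{\mathcal F}z(\mathcal F)$, and $z$ factors over connected components. Therefore
$$\log\Xi\le\sum_{\mathcal F\ne\emptyset\text{ connected}}|z(\mathcal F)|.$$

Let a connected $\mathcal F$ have $u$ true blocks. If $u=0$, it is a single false block, and $z(\mathcal F)=0$ by (4), even if that block is special. Otherwise $\mathcal F$ has at most $4u$ false blocks.

Let $\mathbb M$ be the probability measure with $\mathbb Q$-density $\prod_{b\in\mathcal F}(1+L_b)/2$. Using $(L-1)^2\le2(\sqrt L-1)^2(1+L)$ and the Cauchy–Schwarz inequality,
$$|z(\mathcal F)|\le\Big(\prod_{b\in\mathcal F}2\|\sqrt{L_b}-1\|_{L^2(\mathbb Q)}\Big)\Big\|\prod_{c\in\mathcal F}(g_c-1)\Big\|_{L^2(\mathbb M)}\le\Big(\frac{32K^4h}{\sqrt p}\Big)^u. \tag{6}$$

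Now suppose $\mathcal F$ has no special block. If $u=1$, then $z(\mathcal F)=0$. Indeed, either $\mathcal F$ is a single true block, or it contains a false block sharing just one cell with the rest of $\mathcal F$, and (4) applies.

If $u\ge2$, pick a false block in $\mathcal F$. Its cells lie in distinct true blocks, so under $\mathbb M$ they are independent with their original marginals. Apply the last bound of (4) to this block, and the bound $2K$ to the others. The first inequality of (6) gives
$$|z(\mathcal F)|\le16\sqrt K\,h\,(32K^4h)^u. \tag{7}$$

A connected set of $v$ blocks can be traced from any of its members by a walk of length $2(v-1)$. So at most $4^{10u}$ connected sets of size at most $5u$ contain a given block. With $A=32\cdot4^{10}K^4=d^{o(1)}$,
$$\log\Xi\le2n\sum_{u\ge1}\Big(\frac{Ah}{\sqrt p}\Big)^u+16n^2\sqrt K\,h\sum_{u\ge2}(Ah)^u\le nd^{-1/2+o(1)}+n^{1/2}d^{o(1)}=o(n).$$
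This proves (5), and hence (1).

**Step 5: Summation.** At most $k!/(2^\ell\ell!)$ permutations of a $k$-set have $\ell$ cycles of length two. Summing (1) gives $\mathbb EZ_k\le\exp\big(G_k+K/(2p)+3\Delta_k+o(n)\big)$. Since $K/p=nK/d=o(n)$, (2) follows. ∎

## Appendix B: Estimates for the True Labeling

**Lemma 1.** We have $h\le3\min\{h_1,h_2\}$. For $j\in\{1,2\}$, let $Z=\min\{\imath_j(W),\kappa\}$ and $D=\mathbb EZ$. Then
$$h_j^2\le2D,\qquad P(\imath_j>\kappa)\le\frac{2D}\kappa,\qquad \mathbb Ee^{t(Z-D)}\le e^{3\kappa t^2D}\quad\text{for }|t|\le\frac1{2\kappa}.$$
In particular, $\Delta_k\le\min\{2M_k/\kappa,\ n\lambda\}$.

*Proof.* By marginalization, $P_{XU}$ is within Hellinger distance $h_2$ of $P_XP_U$, and $P_{XV}$ is within $h_1$ of $P_XP_V$. These two distances are equal by symmetry. The same holds with $Y$ in place of $X$. Thus $Q_1$ is within $2\min\{h_1,h_2\}$ of $Q_2$, which proves the first claim.

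Let $\phi(L)=L\min\{\log L,\kappa\}-\min\{L,K\}+1$, so that $\mathbb E_Q\phi(L)=D+\delta$. For $\kappa\ge4$ we have $\phi(L)\ge(\sqrt L-1)^2$ for all $L$, and $\phi(L)\ge(\kappa-1)L$ for $L>K$. Since $\delta\le P(L>K)$, it follows that
$$P(L>K)\le D/(\kappa-2),\qquad h_j^2\le D+\delta\le2D.$$

For $L\le1$, we have $\sqrt L\log^2L\le4(1-\sqrt L)^2$. For $L\ge1$, the inequality $z-1+e^{-z}\ge z^2/(2+z)$, $z\ge0$, gives $LZ^2\le(2+\kappa)\phi(L)$. Hence
$$\mathbb E[Z^2e^{|tZ|}]\le\sqrt e\,(2+\kappa)(D+\delta)\le6\kappa D.$$
Taylor's theorem completes the proof. ∎

The bound used in Remark 3 follows from $\phi(L)=\sup_{0<f\le K}(L\log f-f+1)$. Take $f=L/(L/K+1-1/K)$, for which $\mathbb E_Qf\le1$ by concavity.

**Lemma 2.** For each $A\subseteq[n]$, let $\Sigma_A$ be a sum of terms $\min\{\imath_j(W^\sigma_{st}),\kappa\}$ over a deterministic set of distinct unordered pairs. The index $j$ may vary between terms. For fixed $\zeta\in(0,1)$, w.h.p. all $A$ satisfy
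$$|\Sigma_A-\mathbb E\Sigma_A|\le\zeta\,\mathbb E\Sigma_A+\zeta|A|\log d+n\varrho .$$
Here $\varrho=o(\log d)$, and $\varrho=o(1)$ if $\kappa=o(\log d/\log\log d)$.

*Proof.* Chernoff's bound with $t=\pm\zeta/(3\kappa)$ gives
$$\mathbb P\big(|\Sigma_A-\mathbb E\Sigma_A|>\zeta\,\mathbb E\Sigma_A+3\kappa u/\zeta\big)\le2e^{-u}. \tag{8}$$
Take $\tau=\zeta^2\log d/(3\kappa)$ and $u=\tau|A|+ne^{-\tau}+\log n$. The probabilities sum over $A$ to at most $2/n$. The claim holds with $\varrho=(3\kappa/\zeta)(e^{-\tau}+n^{-1}\log n)$. ∎

**Lemma 3.** If the model is regular and $nh^2=O(\log d)$, then
$$T_\kappa/2-o(\log d/n)\le J_\kappa\le T_\kappa+o(\log d/n).$$

*Proof.* Let $a=P_{XU}/(P_XP_U)$ and $b=P_{YV}/(P_YP_V)$, so that $L_2=L_1\,a(X,U)\,b(Y,V)$. Consider the six ratios
$$L_1(W),\quad L_1(W^*),\quad a(X,U),\quad a(X,V),\quad b(Y,U),\quad b(Y,V).$$
Each compares two laws at Hellinger distance at most $h$. So each is below $\tau=(\log d)^{-2}$ with $P$-probability at most $4\tau h^2=o(1/n)$.

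Let $\mathcal G$ be the event that $W$ is not heavy and all six ratios are at least $\tau$. It is invariant under $W\mapsto W^*$, and $P(\mathcal G^c)=o(1/n)$. On $\mathcal G$, the last four ratios are at most $K'=K/\tau^2=d^{o(1)}$.

The negative part of $\imath_j$ has second moment at most $4h^2$. So $\mathcal G^c$ contributes at most $\kappa P(\mathcal G^c)+2h\sqrt{P(\mathcal G^c)}=o(\log d/n)$ in absolute value to $J_\kappa$ and to $T_\kappa$. Thus $T_\kappa-J_\kappa=\Gamma+o(\log d/n)$, where
$$\Gamma=\mathbb E[\log(a(X,U)b(Y,V));\mathcal G]=\mathbb E[\log(a(X,V)b(Y,U));\mathcal G].$$
Applying $\log x\ge1-1/x$ to $a$ and to $b$ gives $\Gamma\ge-2P(\mathcal G^c)$. This proves the upper bound on $J_\kappa$.

Let $\tilde a,\tilde b$ be the substitutes for $a,b$ from Step 1 of Appendix A, at level $K'$. By $\log x\le x-1$ and (4),
$$\Gamma-\mathbb E[\imath_1;\mathcal G]\le(1+o(1/n))\,\mathbb E_{Q_2}\big[a(X,U)\,b(Y,V)\,\tilde a(X,V)\,\tilde b(Y,U)\big]-P(\mathcal G).$$
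Expand the four factors around $1$. They form a 4-cycle, and each has conditional mean $1$ given either of its arguments. So only the constant term and the full product survive. As in (7) with $u=2$, the latter is at most $d^{o(1)}h^3=o(1/n)$. Hence $\Gamma\le J_\kappa+o(\log d/n)$, which proves the lower bound. ∎

**Lemma 4.** Assume one of the following:

- The model is regular, $C_\kappa=O(\log d)$, and $w=\log d$.
- The model is strongly regular, $C_\kappa\sim\log d$, and $w=1$.

Then w.h.p., for all $S\subseteq N$, with $k=|S|$,
$$\Lambda_S(\sigma)\ge G_k+k\Theta-o(nw), \tag{9}$$
$$\Lambda_S(\sigma)\le\log(k!\,p^k)+m\Theta+O((m-k)\log d)+o(nw). \tag{10}$$

*Proof.* By Lemmas 1 and 3, $nT_\kappa$, $nh^2$ and $nJ_\kappa$ are all $O(\log d)$. Put $\bar k=\min\{k,m-k\}$. We claim that for every fixed $\zeta>0$, w.h.p.,
$$|\Lambda_S(\sigma)-M_k|\le\zeta\bar k\log d+o(nw)\quad\text{for all }S\subseteq N. \tag{11}$$
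For $k\le m/2$, this follows from Lemma 2. For $k>m/2$, put $A=N\setminus S$. The scores $\Lambda_N(\sigma)$ and $\Lambda_S(\sigma)$ have identical terms on pairs that avoid $A$. In each score, the other terms have total mean $O(|A|\log d)$, and we apply Lemma 2 to them. Finally, (8) with $\zeta=n^{-1/4}$ and $u=\log n$ gives $\Lambda_N(\sigma)=M_m+o(n)$ w.h.p. This proves (11).

Stirling's formula gives
$$M_k-\log(k!\,p^k)=k\Theta+k(m-k)\big(J_\kappa-T_\kappa/2\big)+k\log\frac mk+O(\log n). \tag{12}$$
Since $0\le k\log(m/k)\le m-k$, inequality (10) follows. In the first case, (9) follows from (11), (12), Lemma 3 and $\log\binom mk\le n$.

In the second case, $J_\kappa-T_\kappa/2\ge(1-\frac1{2c})J_\kappa\ge(1-\frac1{2c})C_\kappa/n$. Also $k(m-k)\ge\bar km/2$. So the second term on the right of (12) is at least $2c'\bar k\log d$, for a constant $c'>0$. Take $\zeta=c'$ in (11). The binomial theorem gives $\log\binom mk\le c'\bar k\log d+nd^{-c'}$, and (9) follows. ∎

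## Appendix C: Proof of Theorem 2

Suppose $nh^2=O(\log d)$. An accepted labeling with at least $\xi n$ errors satisfies (3) on its own error set. By (2) and Markov's inequality, such a labeling exists with probability at most $ne^{-\xi^2n+o(n)}$.

It therefore suffices to show that $\sigma$ is accepted w.h.p. for every small fixed $\xi$. One then lets $\xi\to0$ slowly. Since the assertion is that the optimal error tends to zero, we may pass to subsequences.

**(a)** Independently with probability $t$, replace each edge attribute by a fixed symbol and each entry of $\mathbf B$ by $1$. The result is again an instance of Definition 1, with list parameter $d_t\ge d$. Its values $J_\kappa,T_\kappa$ are continuous in $t$ and vanish at $t=1$. Choosing $t$ suitably, we may assume
$$\min\{nJ_\kappa,C_\kappa\}=(1+\epsilon)\log d.$$
Lemma 1 then gives $nh^2=O(\log d)$.

The affine function $k\mapsto kT_\kappa/2+(n-k)J_\kappa$ equals $nJ_\kappa$ at $0$ and $C_\kappa$ at $m$. Hence $M_k\ge(1+\epsilon)(k-1)\log d$. By Lemmas 1 and 2, w.h.p. every $S\subseteq N$, with $k=|S|$, satisfies
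$$\Lambda_S(\sigma)-3\Delta_k\ge(1-\zeta-6/\kappa)M_k-\zeta k\log d-o(n\log d).$$
For small $\zeta$ and $k\ge\xi n$, this exceeds $(1+\epsilon/2)k\log d$. Since $G_k\le k\log d$, condition (3) holds.

**(b)** If $nh^2/\log d\to\infty$, then $nJ_\kappa/\log d\to\infty$ by Lemma 1. If $nh^2=O(\log d)$, then $nJ_\kappa\ge C_\kappa-o(\log d)$ by Lemma 3. In both cases (a) applies.

**(c)** By (b), we may assume $\Theta=o(\log d)$. Then $nh^2=O(\log d)$, and (9) holds with $w=1$. Also $\Delta_k\le n\lambda=o(n)$. For $k\ge\xi n$ we have $k\Theta\ge\epsilon\xi n$, so (3) holds when $\xi<\epsilon$. ∎

## Appendix D: Proof of Theorem 3

Replace the right side of (3) by $M_{|S|}-\zeta n\log d$. By Lemma 2, $\sigma$ is accepted w.h.p.

Apply (1) to the graphs alone, that is, with $p=1$. It gives $\mathbb Ee^{\Lambda_{S(\pi)}(\pi)}\le e^{o(n\log d)}$. Given $\sigma$, the lists are independent of the graphs. So, conditionally on the lists, a consistent labeling with $xn\ge\xi n$ errors is accepted with probability at most
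$$\exp\big(-n\log d\,[\beta(x-x^2/2)-\zeta-o(1)]\big). \tag{13}$$

W.h.p., the $xn$ largest values of $\log^+(np_i)$ sum to $n\log d\,(F(x)+o(1))$, uniformly in $x$. Given such popularities, the expected number of consistent labelings with $xn$ errors is at most
$$\sum_{|A|=xn}\ \prod_{i\in A}np_i\le\exp\big(n\log d\,(F(x)+o(1))\big).$$
Since $F(x)\le\beta^*(x-x^2/2)$, a union bound with $\zeta<(\beta-\beta^*)\xi/2$ proves the theorem. ∎

The bound (13) holds for any lists that are independent of the graphs given $\sigma$. If w.h.p. they all have size at most $2d$, then at most $2^n(2d)^{xn}$ consistent labelings have $xn$ errors. In that case every $\beta>2$ suffices.

## Appendix E: Proof of Theorem 4

Condition on the seed labels. Let $O=(\mathbf X,\mathbf Y,\mathbf B)$, and let $\mathbb P_\pi$ be its law when $\sigma=\pi$.

**Change of measure.** For $R\subseteq N$, define $\mathbb Q_{R,\pi}$ by modifying $\mathbb P_\pi$ as follows:

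- Blocks inside $R$ have law $Q_2$.
- Blocks $W^\pi_{st}$ with $s\notin R$ and $t\in R$ have law $Q_1$.
- The entries $B_{s,\pi(s)}$, $s\in R$, are independent Bernoulli$(p)$.

This law depends on $\pi$ only through its restriction to $R^c$. Suppose $\mathbb P_\pi(O)>0$ and no heavy block of $\pi$ meets $R$. Then
$$\mathbb P_\pi(O)=\mathbb Q_{R,\pi}(O)\,p^{-|R|}e^{\Lambda_R(\pi)}. \tag{14}$$

Let $\mathcal H$ be the set of endpoints of heavy blocks of $\sigma$, and from now on let $R=N\setminus\mathcal H$. Give the strategy $\omega=(O,\mathcal H,\sigma|_{R^c})$. Let $\nu$ be the posterior law of $\sigma$ given $\omega$, so that $\nu(\sigma)=\mathbb P_\sigma(O)/(m!\,\mathbb P(\omega))$.

For each fixed value of $\mathcal H$, the numbers $\mu(\omega)=(|R|!/m!)\,\mathbb Q_{R,\sigma}(O)$ sum to at most one. Let $\mathscr H$ be a deterministic family of sets that contains $\mathcal H$ w.h.p. The event that $\mathcal H\in\mathscr H$ and $\mathbb P(\omega)<\mu(\omega)/(n|\mathscr H|)$ then has probability at most $1/n$. By (14), w.h.p.,
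$$\nu(\sigma)\le\frac{n|\mathscr H|\,e^{\Lambda_R(\sigma)}}{|R|!\,p^{|R|}}. \tag{15}$$

**(a)** Passing to subsequences, we may assume that Lemma 4 applies and $\Theta\le-\epsilon w$, possibly with a smaller $\epsilon$. We have $\mathbb E|\mathcal H|\le n\lambda=o(nw/\log d)$. So w.h.p. $|\mathcal H|=o(nw/\log d)$, and we can take $|\mathscr H|=e^{o(n)}$. By (10) and (15), w.h.p.,
$$\nu(\sigma)\le e^{m\Theta+o(nw)}.$$

A labeling $\pi$ in the support of $\nu$ has error set $S\subseteq R$, and no heavy block of $\pi$ meets $R$. Applying (14) with the set $S$ to both $\pi$ and $\sigma$ gives
$$\nu(\pi)=\nu(\sigma)\,e^{\Lambda_S(\pi)-\Lambda_S(\sigma)}.$$
By (2), Markov's inequality and $\Delta_k=o(n)$, w.h.p. $Z_k\le e^{G_k+o(n)}$ for all $k$. Together with (9), this yields
$$\nu\{\pi:|S(\pi)|=k\}\le\nu(\sigma)\,Z_k\,e^{-G_k-k\Theta+o(nw)}\le e^{(m-k)\Theta+o(nw)}.$$
The sum over $k\le m-\xi n$ tends to zero for every $\xi>0$. So a sample $\pi$ from $\nu$ agrees with $\sigma$ on $o(n)$ vertices of $N$ in expectation.

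Let $\nu_s$ be the posterior law of $\sigma(s)$. Any estimate $\hat\sigma$ satisfies
$$\mathbb P(\hat\sigma(s)=\sigma(s))\le\mathbb E\max_i\nu_s(i)\le\Big(\mathbb E\sum_i\nu_s(i)^2\Big)^{1/2}=\mathbb P(\pi(s)=\sigma(s))^{1/2}.$$
Averaging over $s\in N$ and using Jensen's inequality proves total failure.

**Fano's inequality with lists.** In all the models, $\mathbb E|\mathcal L_s|\le2d$ and $\log|\mathcal L_s|\le\log d+|\mathcal L_s|/d$. Since $\sigma(s)\in\mathcal L_s$,
$$H(\sigma(s)\mid O)\le3+\mathbb P(\hat\sigma(s)\ne\sigma(s))\log d.$$
Success therefore implies $H(\sigma\mid O)=o(n\log d)$. In each remaining case we show that this entropy is $\Omega(n\log d)$. For (c) and (d), we use $H(\sigma\mid O)\ge\mathbb E[-\log\nu(\sigma)]$ and (15) with $|\mathscr H|=2^n$.

**(b)** The law $\mathbb Q_{N,\sigma}$ does not depend on the unknown labels. Hence
$$I(\sigma;O)\le\mathbb E\log\frac{\mathbb P_\sigma(O)}{\mathbb Q_{N,\sigma}(O)}\le m\log\frac1p+mC_\infty.$$
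It follows that $H(\sigma\mid O)\ge\log(m!\,p^m)-mC_\infty=\Omega(n\log d)$.

**(c)** Choose a constant $x>0$ with $xn\le m$ and $xnT_\kappa\le\epsilon\log d$. Disclose more labels so that $|N|=\lfloor xn\rfloor$. By (15), Lemma 2 and $k!\ge n^ke^{-n}$, w.h.p.,
$$-\log\nu(\sigma)\ge|R|\log d-M_{|R|}-o(n\log d)\ge\frac\epsilon2|R|\log d-o(n\log d).$$
Moreover, $\mathbb E|R|=|N|(1-\lambda/n)^{n-1}=\Omega(n)$. Since $-\log\nu(\sigma)\ge0$ always, taking expectations proves the claim.

**(d)** Choose $x\in(0,1)$ such that $F(x)>\beta(x-x^2/2)$ and $q$ is positive slightly to the right of $x$. This is possible because $F$ is continuous, and is constant where $q$ vanishes.

Disclose the popularities, and the positions of all but the $\lfloor xn\rfloor$ most popular labels. Let $N$ be the set of remaining vertices. In $\mathbb Q_{R,\pi}$, make the corresponding edges independent on pairs meeting $R$. Give $B_{s,\pi(s)}$ mean $p_{\pi(s)}$ for $s\in R$, and leave the other list entries unchanged.

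Then (14) and (15) hold with $\prod_{s\in R}p_{\sigma(s)}$ in place of $p^{|R|}$. W.h.p., $|\mathcal H|=o(n)$ and all the undisclosed labels have $np_i>1$. By Lemma 2, w.h.p.,
$$-\log\nu(\sigma)\ge\sum_{s\in R}\log(np_{\sigma(s)})-\Lambda_R(\sigma)-O(n)\ge n\log d\,\big[F(x)-\beta(x-x^2/2)-o(1)\big].$$
This completes the proof. ∎

## Appendix F: Proof of Corollary 1

Here $\imath_1=\imath_2=\imath_{XY}+\imath_{UV}$, the sum of the information densities of the two pairs. Away from $(U,V)=(1,1)$, we have $\imath_{UV}\le\log2$.

In (a), choose $\kappa$ above the maximum of $\imath_1$. Then $\lambda=0$ and $T_\kappa=I(X;Y)+I(U;V)$. Apply Theorems 2(b) and 4(a).

In (b), suppose first that $n\theta\to\infty$. Discard the graphs and take $\kappa=\max\{\sqrt{\log d},\ \log d/\sqrt{n\theta}\}$. Since $\imath_{UV}(1,1)>\kappa$, Lemma 1 gives $nJ_\kappa=nT_\kappa\ge\kappa n\theta/2\gg\log d$. So Theorem 2(a) applies.

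Otherwise choose $\kappa\ge\max\imath_{XY}+\log2$, so that $\lambda\le n\theta$. At each of the three points other than $(1,1)$, we have $|P_{UV}-P_UP_V|\le\theta$ and $P_{UV}\le2P_UP_V$. These points therefore contribute $O(\theta)$ to $\mathbb E\imath_{UV}$. Consequently,
$$J_\kappa=T_\kappa=(1-\theta)I(X;Y)+O(\kappa\theta).$$
If $n\theta\to0$, apply Theorems 2(b) and 4(a). If $I(X;Y)=0$ and $n\theta$ is bounded along a subsequence, apply Theorem 4(c) along it. ∎
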